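\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{{\rm diag}}

\begin{document}

\title{Spectral Estimation of Low-Rank Markov Chains\\ Without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
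\maketitle

\begin{abstract}
A low-rank transition matrix can be estimated from one trajectory by truncating the singular value decomposition of the transition counts. Zhang and Wang stated nearly optimal total variation bounds for this method, both on average over the states and uniformly over them. We give a short, self-contained proof of their theorem, for the same estimators and with the same dependence on every parameter. It rests on one leave-one-out lemma, which we derive from the scalar bounded differences inequality and a binomial tail bound. Applied to a resolvent, the lemma bounds the spectral norm of the noise. Applied to a spectral projection, it bounds the error in each row. No matrix concentration inequality, covering net, moment expansion or Poisson approximation is used. The argument also fills a gap in the original proof of the uniform bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

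Large state-transition systems are often driven by a few latent features. For a Markov chain on $p$ states, this is modeled by a transition matrix of small rank $r$, and one hopes to learn the chain from about $pr$ transitions instead of $p^2$.

Zhang and Wang \cite{ZW} showed that a truncated singular value decomposition (SVD) achieves this. Their main theorem \cite[Theorem 1]{ZW} bounds the error of the estimated frequency matrix, the average row error of the estimated transition matrix, and its largest row error. Two difficulties arise. The first is to control the spectral norm of a noise matrix built from dependent data. The second is that each row of the estimator pairs a row of the noise with singular vectors computed from that same noise.

In this paper we handle both difficulties with one lemma. The proof has three parts.
\begin{enumerate}
\item {\it Leaving out a state.} Among well separated transitions we select those that involve a given state, and average out the path around them. Bounded differences then controls the part of the noise that was removed, tested against any matrix computed from what remains.

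\item {\it Spectral norm from a resolvent.} We take the test matrix to be the square root of a resolvent. One diagonal entry of the resolvent identity gives the spectral norm bound, and the average error bounds follow.

\item {\it Row-wise error from a projection.} We take the test matrix to be a spectral projection. This gives the uniform bound, without sample splitting or extra assumptions.
\end{enumerate}

\paragraph{Outline}
Section \ref{sec:related} discusses earlier proofs and the ideas we borrow. Section \ref{sec:results} states the upper bound and, for completeness, the companion lower bound. The theorems are proved in Appendix \ref{sec:proofs} and the lemmas in Appendix \ref{sec:lemmas}.

\paragraph{Notations}
Write $[m]=\{1,\ldots,m\}$ and $x\wedge y=\min\{x,y\}$. For a matrix $\bM$, the spectral, Frobenius and entrywise $\ell_1$ norms are $\|\bM\|$, $\|\bM\|_F$ and $\|\bM\|_1$, and $\sigma_k(\bM)$ is the $k$-th largest singular value. The $i$-th row is $\bM_{[i,:]}$, and
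$$|\bM|=\max_i\|\bM_{[i,:]}\|_2$$
is the largest row length. Thus $|\bM|\le\|\bM\|$ and $|\bM\bW|\le|\bM|\,\|\bW\|$. The positive semidefinite order is $\preceq$. The letter $C$ denotes universal constants.

\section{Related Literature}\label{sec:related}

The proof in \cite{ZW} splits time into residue classes and applies the matrix Freedman inequality \cite{Tropp}, which rests on Lieb's concavity theorem. This is done once for the spectral norm and once for projected rows, and the two estimates are combined through Wedin's theorem. The spectral norm can also be bounded by coupling each class with independent transitions and applying Bernstein bounds, as in \cite[Appendix D]{CCLY}. That route is short once the matrix Bernstein inequality is granted, but it does not give the uniform bound.

Row-wise estimates for Markov data were later obtained by Duan, Ke and Wang \cite{DKW} and by Stojanovic, Jedra and Proutiere \cite{SJP}. The former treat singular vectors under regularity conditions that include a nearly uniform invariant distribution. The latter is the work closest to ours. It passes from the chain to a multinomial model and then to a Poisson model, where it combines concentration for Poisson matrices with a leave-one-out analysis. Its estimator truncates each residue class separately, and so needs an estimate of the mixing time. In comparison, we analyze the original estimator, and we obtain the spectral norm bound from the leave-one-out step instead of supplying it as an input.

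Several of our ideas have earlier sources. Replacing separated observations by independent ones is the blocking method; see \cite{Yu94}. Part (c) of our proof follows the pattern of leave-one-out eigenvector analysis \cite{AFWZ,CCFM}, of which \cite{CHG} gives a blockwise version. Closing an inequality for diagonal resolvent entries is familiar from local semicircle laws \cite{EYY}. Locating the edge of a spectrum by a level set of the resolvent comes from the barrier method \cite{BSS,SV}, which uses the trace where we use the largest diagonal entry. The passage from the spectral norm to total variation in part (b) is that of \cite{ZW}. Our contribution is Lemma \ref{lm:loo} and its use for both the spectral norm and the rows.

\section{Estimation of Low-Rank Markov Chains}\label{sec:results}

Let $X_0,\ldots,X_n$ be an ergodic Markov chain on $[p]$ with an arbitrary initial law, where $n,p\ge2$. Denote its transition matrix by $\bP$ and its invariant distribution by $\pi$, with extreme entries $\pi_{\min}$ and $\pi_{\max}$. The frequency matrix $\bF=\diag(\pi)\bP$ is the law of a stationary transition. Both of its marginals equal $\pi$, and it has the same rank as $\bP$. The mixing time is
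$$\tau_\ast=\min\{k:d(k)\le1/4\},\qquad\text{where}\quad d(k)=\max_i\tfrac12\|(\bP^k)_{[i,:]}-\pi^\top\|_1 .$$

\subsection{The Spectral Method}

For a vector or matrix $u$ with positive part $u_+$, put $\cN(u)=u_+/\|u_+\|_1$. If $u_+=0$, let $\cN(u)$ be uniform. Let
$$\tilde\bF_{ij}=\frac1n\sum_{t=1}^n1_{\{X_{t-1}=i,\,X_t=j\}},$$
and let $\hat\bF_0$ be the sum of the $r$ leading terms in the SVD of $\tilde\bF$. The estimators of \cite{ZW} are
$$\hat\bF=\cN(\hat\bF_0),\qquad \hat\bP_{[i,:]}=\cN\big((\hat\bF_0)_{[i,:]}\big),$$
and the Frobenius projection $\hat\bF^1$ of $\hat\bF_0$ onto the nonnegative matrices whose entries sum to one.

\subsection{Upper Bound in Total Variation}

\begin{Theorem}[Upper Bound; Theorem 1 of \cite{ZW}]\label{th:upper}
Let $\bP$ have rank $r$, and put $\tilde r=\|\bF\|_F^2/\sigma_r^2(\bF)$ and $\kappa=p^2\max_{ij}\bF_{ij}$. For a universal constant $C$,
\begin{align}
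\max\big\{\bbE\|\hat\bF-\bF\|_1,\ \bbE\|\hat\bF^1-\bF\|_1\big\}
&\le\sqrt{\frac{Crp}{n}\cdot p\pi_{\max}\cdot\tau_\ast\log^2n}\ \wedge2,\label{eq:F}\\
\bbE\,\frac1p\sum_{i=1}^p\|\hat\bP_{[i,:]}-\bP_{[i,:]}\|_1
&\le\sqrt{\frac{Cr}{n}\cdot\frac{\pi_{\max}}{\pi_{\min}^2}\cdot\tau_\ast\log^2n}\ \wedge2,\label{eq:avg}\\
\bbE\max_{i\in[p]}\|\hat\bP_{[i,:]}-\bP_{[i,:]}\|_1
&\le\sqrt{\frac{C\tilde r}{n}\cdot\frac{\kappa^3}{p\pi_{\min}^2}\cdot\tau_\ast\log^2n}\ \wedge2.\label{eq:max}
\end{align}
\end{Theorem}

The chain enters the proof only through Lemma \ref{lm:loo}. We apply that lemma to three choices of test matrices, and the rest is linear algebra.

\begin{Remark}[What is left out]
Deleting row $i$ of $\tilde\bF$ does not create independence. A path enters and leaves each state equally often, apart from its endpoints, so the other rows essentially determine the deleted one. This is why Lemma \ref{lm:loo} averages out whole stretches of the path.
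\end{Remark}

\begin{Remark}[The original proof of the uniform bound]
Let $\bV$ and $\hat\bV$ hold the $r$ leading right singular vectors of $\bF$ and $\tilde\bF$. Part (c) of the proof in the arXiv version of \cite{ZW} establishes a bound for $(\tilde\bF-\bF)_{[i,:]}\bV$ and then uses it for $(\hat\bF_0-\bF)_{[i,:]}\bV$. Their difference $\tilde\bF_{[i,:]}(\bI-\hat\bV\hat\bV^\top)\bV$ is not estimated there. Suppose $\tilde r,\kappa,\tau_\ast$ are bounded and $p\ll n\ll p^2$. Up to logarithms, multiplying norms bounds this difference by $1/n$, whereas the smaller order $1/(p\sqrt n)$ is needed. Our proof shows that \eqref{eq:max} is nevertheless true as stated.
\end{Remark}

\subsection{Minimax Lower Bound}

Let $\mathcal P^\ast_{p,r}$ be the set of $p\times p$ transition matrices of rank at most $r$ with uniform invariant distribution and $\tau_\ast=1$.

\begin{Theorem}[Lower Bound; Theorem 2 of \cite{ZW}]\label{th:lower}
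Let $2\le r\le p$ and $X_0\sim\pi$. With the infimum over all estimators,
$$\inf_{\hat\bP}\sup_{\bP\in\mathcal P^\ast_{p,r}}\bbE\,\frac1p\|\hat\bP-\bP\|_1\ge\frac1C\Big(\sqrt{\frac{rp}{n}}\wedge1\Big).$$
The same bound holds for estimating $\bF$ with loss $\|\hat\bF-\bF\|_1$.
\end{Theorem}

The proof is standard. We use the family of chains from \cite{ZW}, with Assouad's lemma in place of a random packing and Fano's lemma. The condition $r\ge2$ is necessary, since $\mathcal P^\ast_{p,1}$ has only one element.

\section{Summary}

All the bounds in the main theorem of Zhang and Wang follow from one bounded differences estimate for a trajectory in which a state has been partly averaged out. The estimate allows test matrices that depend on the remaining data. This lets it replace matrix concentration and also control the dependence between the noise and the estimated singular vectors.

\appendix

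\section{Proofs of the Results in Section \ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:upper}}

Set
$$b=\tau_\ast\lceil3\log_2n\rceil+1,\qquad\eta=48\sqrt{\frac{\pi_{\max}\,b\log n}{n}},$$
so that $\eta^2\le C\pi_{\max}\tau_\ast\log^2(n)/n$. Every loss in the theorem is at most $2$. Every quantity under a square root is at least $Cp\tau_\ast\log^2(n)/n$, because $\pi_{\min}\le1/p\le\pi_{\max}$ and $r,\tilde r,\kappa\ge1$. We may therefore assume
\begin{equation}\label{eq:n}
n\ge pb\log n,
\end{equation}
and it suffices to bound the losses outside an event of probability $30/n$. Note that \eqref{eq:n} forces $\log n\ge1$.

To treat rows and columns together, consider the symmetric $2p\times2p$ matrices
$$\bH=\begin{bmatrix}0&\bF\\\bF^\top&0\end{bmatrix},\qquad
\bA=\begin{bmatrix}0&\tilde\bF\\\tilde\bF^\top&0\end{bmatrix},\qquad\bE=\bA-\bH .$$
For each index $a=(i,c)\in[2p]\times[b]$, Lemma \ref{lm:loo} provides a random row vector $y_a$ and a random symmetric matrix $\bE_a$ with two properties. First,
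\begin{equation}\label{eq:split}
\bE_{[i,:]}=\frac1b\sum_{c=1}^by_{(i,c)} .
\end{equation}
Second, if the matrices $\bV$ and $\bW$ are functions of $\bE_a$, then with probability at least $1-5n^{-2}$,
\begin{equation}\label{eq:key}
\|y_a\bW\|_2\le\eta|\bW|,\qquad\|\bV^\top(\bE-\bE_a)\bW\|\le\eta|\bV||\bW| .
\end{equation}
There are $2pb\le2n$ indices, and we use three pairs $(\bV,\bW)$ for each. All these instances of \eqref{eq:key} hold outside an event of probability $30/n$, and we assume them from now on.

\begin{enumerate}[label=(\alph*),leftmargin=*]

\item {\it Spectral norm.} As $z$ increases from $\lambda_{\max}(\bE_a)$ to $\infty$, the largest diagonal entry of $(z\bI-\bE_a)^{-1}$ decreases continuously from $\infty$ to $0$. Let $z_a$ be the point where it equals $1/(2\eta)$. Then $\bW_a=(z_a\bI-\bE_a)^{-1/2}$ is a function of $\bE_a$, and $|\bW_a|^2=1/(2\eta)$. By \eqref{eq:key} with $\bV=\bW=\bW_a$, the matrix
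$$\bW_a(z_a\bI-\bE)\bW_a=\bI-\bW_a(\bE-\bE_a)\bW_a$$
has all its eigenvalues in $[1/2,3/2]$. Hence
\begin{equation}\label{eq:sandwich}
z_a>\lambda_{\max}(\bE),\qquad\tfrac23\bW_a^2\preceq(z_a\bI-\bE)^{-1}\preceq2\bW_a^2 .
\end{equation}
Let $z=\max_az_a$ and $\bG=(z\bI-\bE)^{-1}$. For every $a$ we have $\bG\preceq(z_a\bI-\bE)^{-1}\preceq2\bW_a^2$, so
$$\|y_a\bG^{1/2}\|_2^2\le2\|y_a\bW_a\|_2^2\le\eta .$$
By \eqref{eq:split}, $|\bE\bG^{1/2}|\le\sqrt\eta$. The lower bound in \eqref{eq:sandwich}, at an index with $z_a=z$, shows that $\bG_{jj}\ge1/(3\eta)$ for some $j$. The $(j,j)$ entry of $z\bG=\bI+\bE\bG$ and the Cauchy--Schwarz inequality give
$$z\,\bG_{jj}\le1+\sqrt{\eta\,\bG_{jj}},\qquad\text{so}\qquad z\le3\eta+\sqrt3\,\eta .$$
The eigenvalues of $\bE$ are plus and minus the singular values of $\tilde\bF-\bF$. Therefore
\begin{equation}\label{eq:op}
\|\tilde\bF-\bF\|=\|\bE\|=\lambda_{\max}(\bE)\le5\eta .
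\end{equation}

\item {\it Average errors.} By Weyl's inequality, $\|\hat\bF_0-\tilde\bF\|=\sigma_{r+1}(\tilde\bF)\le5\eta$. So $\hat\bF_0-\bF$ has norm at most $10\eta$ and rank at most $2r$, and
\begin{equation}\label{eq:frob}
\|\hat\bF_0-\bF\|_1\le p\|\hat\bF_0-\bF\|_F\le10p\sqrt{2r}\,\eta .
\end{equation}
The same bound holds for $\hat\bF^1$, since projection onto a convex set containing $\bF$ does not increase the Frobenius distance to $\bF$. Next, for any $u$ and any nonzero $v\ge0$,
\begin{equation}\label{eq:norm}
\|\cN(u)-\cN(v)\|_1\le\frac{\big|\|v\|_1-\|u_+\|_1\big|+\|u_+-v\|_1}{\|v\|_1}\le\frac{2\|u-v\|_1}{\|v\|_1}.
\end{equation}
The first step is the triangle inequality through $u_+/\|v\|_1$; if $u_+=0$, the middle expression equals $2$. Taking $(u,v)=(\hat\bF_0,\bF)$ and using \eqref{eq:frob} proves \eqref{eq:F}. Applying \eqref{eq:norm} to each row gives
\begin{equation}\label{eq:rownorm}
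\|\hat\bP_{[i,:]}-\bP_{[i,:]}\|_1\le\frac{2}{\pi_{\min}}\|(\hat\bF_0-\bF)_{[i,:]}\|_1 .
\end{equation}
Averaging over $i$ and using \eqref{eq:frob} proves \eqref{eq:avg}.

\item {\it Largest row error.} Let $\sigma=\sigma_r(\bF)$, and suppose first that $\sigma\ge24\eta$. For symmetric $\bM$, let $\Pi(\bM)$ be the spectral projection for the eigenvalues of modulus at least $\sigma/2$. Put $\hat\Pi=\Pi(\bA)$ and $\Pi_a=\Pi(\bH+\bE_a)$.

By \eqref{eq:key} with $\bV=\bW=\bI$, we have $\|y_a\|_2\le\eta$ and $\|\bE-\bE_a\|\le\eta$. With \eqref{eq:op}, this puts $\bA$ and $\bH+\bE_a$ within $6\eta\le\sigma/4$ of $\bH$, so Lemma \ref{lm:proj} applies. That lemma and \eqref{eq:key} with $(\bV,\bW)=(\bI,\Pi_a)$ give
$$\|\hat\Pi-\Pi_a\|\le\frac2\sigma\|(\bE-\bE_a)\Pi_a\|\le\frac{2\eta}{\sigma}|\Pi_a|\le\frac12|\Pi_a| .$$
Hence $|\Pi_a|\le2|\hat\Pi|$, and
$$\|y_a\hat\Pi\|_2\le\|y_a\Pi_a\|_2+\|y_a\|_2\|\hat\Pi-\Pi_a\|\le\tfrac32\eta|\Pi_a|\le3\eta|\hat\Pi| .$$
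By \eqref{eq:split}, $|\bE\hat\Pi|\le3\eta|\hat\Pi|$. On the range of $\hat\Pi$, the eigenvalues of $\bA$ have modulus at least $3\sigma/4$. Thus
$$\tfrac34\sigma|\hat\Pi|\le|\hat\Pi\bA|=|\bA\hat\Pi|\le|\bH|+3\eta|\hat\Pi|,\qquad\text{so}\qquad|\hat\Pi|\le2|\bH|/\sigma .$$
Also $\bH=\bH\,\Pi(\bH)$, and $\|\hat\Pi-\Pi(\bH)\|\le10\eta/\sigma$ by Lemma \ref{lm:proj} and \eqref{eq:op}. Therefore
$$|\bA\hat\Pi-\bH|\le|\bE\hat\Pi|+|\bH|\,\|\hat\Pi-\Pi(\bH)\|\le16\,\eta|\bH|/\sigma .$$
The projection $\hat\Pi$ selects the eigenvalues $\pm\sigma_1(\tilde\bF),\ldots,\pm\sigma_r(\tilde\bF)$ of $\bA$, so the upper right block of $\bA\hat\Pi$ is $\hat\bF_0$. Now \eqref{eq:rownorm} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:row}
\max_i\|\hat\bP_{[i,:]}-\bP_{[i,:]}\|_1\le48\cdot\frac{\sqrt p\,|\bH|}{\pi_{\min}}\cdot\frac\eta\sigma .
\end{equation}
If instead $\sigma<24\eta$, then \eqref{eq:row} still holds. Indeed $\sqrt p\,|\bH|\ge\|\bF_{[1,:]}\|_1\ge\pi_{\min}$, so its right side exceeds $2$.

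Finally, the entries of $\bF$ are at most $\kappa/p^2$ and sum to one. Hence
$$\sqrt p\,|\bH|\le\frac\kappa p,\qquad\pi_{\max}\le\frac\kappa p,\qquad\sigma=\frac{\|\bF\|_F}{\sqrt{\tilde r}}\ge\frac1{p\sqrt{\tilde r}} .$$
So the right side of \eqref{eq:row} is at most $48\kappa\sqrt{\tilde r}\,\eta/\pi_{\min}$, where $\eta^2\le C\kappa\tau_\ast\log^2(n)/(pn)$. This proves \eqref{eq:max}.\quad$\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{th:lower}}

We use Assouad's lemma \cite[Theorem 2.12]{Tsy} in the following form. Let parameters be indexed by $\{\pm1\}^M$, and let the loss be a metric that is at least $\gamma$ times the Hamming distance. If the data laws at neighboring indices have Kullback--Leibler divergence at most $1/2$, then the minimax risk is at least $\gamma M/8$.

Put $q=\lfloor p/2\rfloor$, $k=(r-1)\wedge q$ and $w=\lfloor q/k\rfloor$. Then $q\ge p/3$, $k\ge r/3$ and $q/2\le kw\le q$. For $\theta\in\{\pm1\}^{q\times k}$, let $\bR$ consist of $w$ copies of $\theta$ side by side, and set
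$$\bB_\theta=\begin{bmatrix}\bR&-\bR\\-\bR&\bR\end{bmatrix},\qquad
\bP_\theta=\frac1p\big(1_p1_p^\top+\delta\bB_\theta\big),\qquad\delta=\frac12\wedge\frac{p}{8\sqrt{nw}} .$$
Here $1_p$ is the all-ones vector and $\bB_\theta$ is padded with zeros to size $p\times p$. The matrix $\bP_\theta$ is doubly stochastic, has rank at most $r$, and has $d(1)\le\delta/2\le1/4$. So it lies in $\mathcal P^\ast_{p,r}$.

Flipping one sign changes $4w$ entries by $2\delta/p$ each, and different signs affect different entries. So we may take $\gamma=8w\delta/p^2$. All entries are at least $1/(2p)$. By the chain rule and the bound $D_{KL}\le\chi^2$ in each row, neighboring path laws have divergence at most
$$\frac np\cdot4w\Big(\frac{2\delta}p\Big)^2\cdot2p=\frac{32nw\delta^2}{p^2}\le\frac12 .$$
The risk is therefore at least $qkw\delta/p^2\ge\delta/18$. Since $w\le3p/(2r)$, this is the claim for $\bP$. The claim for $\bF$ follows because $\bF=\bP/p$ on this family.\quad$\square$

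\section{Technical Lemmas}\label{sec:lemmas}

We use three textbook facts from probability.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For integers $k\ge1$, $d(k\tau_\ast)\le2^{-k}$ \cite[Section 4.5]{LPW}.
\item A binomial variable $s$ with mean at most $N$ satisfies $\bbP(|s-\bbE s|>x)\le2e^{-x^2/(2N+2x/3)}$ \cite[Chapter 2]{BLM}.
\item If a real function $Z$ of $s$ independent variables changes by at most $\beta$ when one variable is changed, then $\bbP(Z-\bbE Z>x\beta\sqrt s)\le e^{-2x^2}$ \cite[Theorem 6.2]{BLM}.
\end{enumerate}
The last fact has a well-known vector form. Suppose $Z$ takes values in a Euclidean space and changes by at most $\beta$ in norm. The $s$ increments of its Doob martingale are orthogonal and have norm at most $\beta$, so $\bbE\|Z-\bbE Z\|_2\le\beta\sqrt s$. Applying (F3) to the real function $\|Z-\bbE Z\|_2$ gives, when $\log n\ge1$,
\begin{equation}\label{eq:bd}
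\bbP\Big(\|Z-\bbE Z\|_2>2\beta\sqrt{s\log n}\Big)\le n^{-2}.
\end{equation}

The first lemma is the main step. It uses $b,\eta,\bH,\bE$ as defined in Appendix \ref{sec:proofs}, and needs no assumption on the rank.

\begin{Lemma}[Leaving Out a State]\label{lm:loo}
Assume \eqref{eq:n}. On an enlarged probability space there are random row vectors $y_a\in\mathbb R^{2p}$ and random symmetric $2p\times2p$ matrices $\bE_a$, for $a\in[2p]\times[b]$, with the following properties. The vectors satisfy \eqref{eq:split}. For each $a$, and any two matrices $\bV,\bW$ with $2p$ rows that are functions of $\bE_a$, the inequalities \eqref{eq:key} hold with probability at least $1-5n^{-2}$.
\end{Lemma}

{\bf\noindent Proof of Lemma \ref{lm:loo}.} View a transition $(u,v)$ as the edge $\{u,p+v\}$ on the vertex set $[2p]$. Let $\bY_t$ be the adjacency matrix of the single edge given by $(X_{t-1},X_t)$, so that $\bE=\frac1n\sum_{t=1}^n(\bY_t-\bH)$. Put $\pi_{p+v}=\pi_v$, so that row $i$ of $\bH$ sums to $\pi_i$ for all $i\in[2p]$. For $a=(i,c)$ define
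\begin{equation}\label{eq:y}
y_a=\frac bn\sum_{k=0}^m(\bY_{c+kb}-\bH)_{[i,:]},\qquad m=\Big\lfloor\frac{n-c}{b}\Big\rfloor .
\end{equation}
Then \eqref{eq:split} holds.

\medskip\noindent{\it Step 1: the path as a function of independent transitions.}
Fix $c$, and call $\xi_k=(X_{c+kb-1},X_{c+kb})$, $k\in[m]$, the marked transitions. Given the path up to time $c+(k-1)b$, the law of $\xi_k$ is within total variation distance $d(b-1)$ of $\bF$, and $d(b-1)\le n^{-3}$ by (F1). Summing over $k$, the law of $\xi=(\xi_1,\ldots,\xi_m)$ is within $n^{-2}$ of the law of an i.i.d.\ sample $\xi'$ from $\bF$.

The marked transitions cut the rest of the path into $m+1$ stretches. By the Markov property these are independent given $\xi$, and the law of each depends only on the adjacent marked transitions. For each stretch and each value of its adjacent marked transitions, draw an independent sample from this law, choosing arbitrarily for values of probability zero. Call this table $\omega$, and take it independent of $\xi$ and $\xi'$. Looking up the stretches in the table defines a sequence $\Phi(\xi,\omega)\in[p]^{n+1}$ with the law of $X=(X_0,\ldots,X_n)$. The first stretch has fewer than $2b$ transitions and the others fewer than $b$. So \emph{changing one marked transition changes at most $3b$ transitions of $\Phi$}.

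The law of $X'=\Phi(\xi',\omega)$ is within $n^{-2}$ of that of $X$. We can therefore couple $(\xi',\omega)$ with $X$ so that $\bbP(X'\ne X)\le n^{-2}$. Do this for every $c$, independently given $X$. Let $y_a'$ and $\bE'$ be computed from $X'$ in place of $X$. It remains to define $\bE_a$ and prove \eqref{eq:key} for $y_a'$ and $\bE'$, with failure probability $4n^{-2}$.

\medskip\noindent{\it Step 2: averaging out the marked edges at $i$.}
Let $S$ be the set of $k\in[m]$ for which the edge $\xi_k'$ contains $i$, and let $s$ be its size. Define
$$\cG=\sigma\big(\omega,\ S,\ (\xi_k')_{k\notin S}\big),\qquad\bE_a=\bbE(\bE'\mid\cG).$$
Given $\cG$, the matrices $\bV$ and $\bW$ are fixed, and $X'$ is a function of the $s$ edges $\xi'_k$, $k\in S$. These edges are conditionally independent, and each joins $i$ to a vertex with law $\bH_{[i,:]}/\pi_i$.

Put $N=n\pi_{\max}/b$ and $\rho=\frac bn\sqrt{N\log n}=\eta/48$. By \eqref{eq:n}, $N\ge\log n$. The variable $s$ is binomial with mean $m\pi_i\le N$. By (F2), with probability at least $1-2n^{-2}$,
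\begin{equation}\label{eq:s}
|s-m\pi_i|\le3\sqrt{N\log n},\qquad\text{and hence}\qquad s\le4N .
\end{equation}

\medskip\noindent{\it Step 3: bounded differences.}
Condition on $\cG$ and assume \eqref{eq:s}. The adjacency matrix $\bY$ of any one edge satisfies $\|\bV^\top\bY\bW\|_F\le2|\bV||\bW|$. So changing one $\xi_k'$ moves $\bV^\top\bE'\bW$ by at most $12b|\bV||\bW|/n$ in Frobenius norm. By \eqref{eq:bd}, except with probability $n^{-2}$,
$$\|\bV^\top(\bE'-\bE_a)\bW\|_F\le48\rho\,|\bV||\bW|=\eta|\bV||\bW| .$$

Changing one $\xi_k'$ affects at most two terms of \eqref{eq:y}, its own and the term at time $c$. It therefore moves $y_a'\bW$ by at most $4b|\bW|/n$. Let $\bar y=\bbE(y_a'\mid\cG)$. By \eqref{eq:bd}, $\|(y_a'-\bar y)\bW\|_2\le16\rho|\bW|$ except with probability $n^{-2}$. The terms of the sum in \eqref{eq:y} with $k\ge1$ have total conditional mean $(s-m\pi_i)\bH_{[i,:]}/\pi_i$, and the term with $k=0$ has $\ell_1$ norm at most $2$. Thus
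$$\|\bar y\bW\|_2\le\|\bar y\|_1|\bW|\le\frac bn\big(|s-m\pi_i|+2\big)|\bW|\le5\rho|\bW| .$$
Altogether $\|y_a'\bW\|_2\le21\rho|\bW|\le\eta|\bW|$.\quad$\square$

\bigskip

The second lemma is a case of the Davis--Kahan theorem \cite{DK}. We include its proof.

\begin{Lemma}[Perturbation of Projections]\label{lm:proj}
Let $\bH$ be a symmetric matrix whose nonzero eigenvalues have modulus at least $\sigma>0$. Let $\bM,\bM'$ be symmetric and within $\sigma/4$ of $\bH$ in spectral norm. Let $\Pi,\Pi'$ be their spectral projections for the eigenvalues of modulus at least $\sigma/2$. Then $\Pi$ and $\Pi'$ have the same rank as $\bH$, and
$$\|\Pi-\Pi'\|\le\frac2\sigma\|(\bM-\bM')\Pi'\| .$$
\end{Lemma}

{\bf\noindent Proof of Lemma \ref{lm:proj}.} By Weyl's inequality, each of $\bM,\bM'$ has ${\rm rank}(\bH)$ eigenvalues of modulus at least $3\sigma/4$, and its other eigenvalues have modulus at most $\sigma/4$. Orthogonal projections of equal rank satisfy $\|\Pi-\Pi'\|=\|\bQ\|$, where $\bQ=(\bI-\Pi)\Pi'$; both sides are the sine of the largest principal angle. Since $\bQ\bM'-\bM\bQ=(\bI-\Pi)(\bM'-\bM)\Pi'$,
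$$\|(\bM-\bM')\Pi'\|\ge\|\bQ\bM'\|-\|\bM\bQ\|\ge\tfrac34\sigma\|\bQ\|-\tfrac14\sigma\|\bQ\| .\quad\square$$

\end{document}
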